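# The cost of message passing below the spectral threshold for synchronization over compact groups

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian synchronization over a compact group, the approximate message passing algorithm of Perry, Wein, Bandeira and Moitra is predicted to find the signal exactly when the signal-to-noise ratio $\lambda$ exceeds $1$ on some frequency. We study the cost of pushing such methods down to $\lambda=1-\varepsilon$. The group and its finite set of frequencies are fixed, while $\varepsilon$ may shrink with the number $n$ of unknowns.

We prove that any algorithm using at most $cn\varepsilon^2/\log(1/\varepsilon)$ adaptive matrix–vector products attains squared correlation above $\varepsilon$ with probability at most $O(n)\,e^{-cn\varepsilon^3}$. The exponent has the right order whenever a cubic invariant $\kappa$ of the frequencies exceeds $2$. In that case, for $(\log n/n)^{1/3}\le\varepsilon\le\varepsilon_0$, we give an iteration with $O(\varepsilon^{-1}\log(1/\varepsilon))$ products that reaches constant correlation with probability $e^{-O(n\varepsilon^3)}$. Restarting it gives an algorithm with running time $e^{O(n\varepsilon^3)}$. If $\kappa<2$, then even at $\lambda=1$ a small linear number of products succeeds only with probability $e^{-\Omega(n)}$.

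Every model for which Perry et al. predict a statistical-to-computational gap has $\kappa>2$. So does $SO(3)$ with one frequency, for which they predict no gap.

## 1 Introduction

Many low-rank estimation problems have a threshold at which the top eigenvector stops carrying information, and efficient algorithms appear to fail at the same point. Synchronization over a compact group $G$ is a rich family of examples. One must estimate $g_1,\dots,g_n\in G$ from noisy copies of $\rho(g_ug_v^{-1})$, where $\rho$ runs over a list of irreducible representations, called *frequencies*.

Perry, Wein, Bandeira and Moitra [PWBM] designed an approximate message passing (AMP) algorithm for this problem. Their heuristic analysis says that it succeeds if and only if $\lambda>1$ on some frequency, and they conjecture that no efficient method does better. They also list the models in which exhaustive search should succeed for some $\lambda<1$. This was proved for large finite groups in [PWBM′], and a replica formula for the statistical limit was proved by Yang, Wee and Fan [YWF].

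There is now substantial evidence for the conjecture. Kireeva, Bandeira and Kunisky [KBK] give low-degree lower bounds for detection, and Li [Li] treats estimation under the low-degree conjecture. For rank-one models at fixed signal strength, AMP is optimal among first-order methods with boundedly many iterations [CMW, MWu] and among low-degree polynomials [MWe, FJSW]. These results do not determine how quickly the problem becomes hard as $\lambda$ drops below $1$. How far can the threshold be moved for a given amount of extra work?

We answer this for algorithms that access the data through a limited number of matrix–vector products and may be restarted. The class includes power iteration, the projected power method and AMP, with arbitrary nonlinearities and memory. The answer depends on one number $\kappa$, computed from third moments of characters.

- For every group, about $e^{cn\varepsilon^3}$ restarts are necessary at $\lambda=1-\varepsilon$.
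- If $\kappa>2$ and $(\log n/n)^{1/3}\le\varepsilon\le\varepsilon_0$, then $e^{Cn\varepsilon^3}$ restarts suffice. In particular, constant correlation is attainable in polynomial time down to $\lambda=1-O((\log n/n)^{1/3})$.
- If $\kappa<2$, then $e^{cn}$ restarts are necessary already at $\lambda=1$.

Several ingredients come from earlier work. The query model and the use of truncated likelihood ratios follow Simchowitz, El Alaoui and Recht [SER], who treat a uniformly random spike above the threshold. To obtain the exponent $n\varepsilon^3$ we add a drift argument under the posterior, using exchangeable pairs as in Chatterjee [Cha]. The condition $\kappa>2$ is a group version of the third-moment criterion for a discontinuous transition of Lesieur, Krzakala and Zdeborová [LKZ]. Our iteration alternates a resolvent with a divergence-free nonlinearity, as orthogonal and vector AMP do [MP, RSF], and we use the Haar conditioning technique of [RSF]. Guessing a small seed and amplifying it is also the idea behind subexponential algorithms for sparse PCA [DKWB].

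Our results have limits. The lower bounds are unconditional, but they concern only the class just described. The correlation we attain is a small constant. For fixed $\lambda<1$ our algorithm takes exponential time, in agreement with the conjecture of [PWBM].

Section 2 explains the exponent informally. Section 3 gives the model, the theorems and the algorithm. Section 4 proves the main lower bound, and Section 5 analyzes the algorithm. Section 6 treats $\kappa<2$ and revisits the examples of [PWBM]. A random matrix estimate is proved in the appendix.

## 2 Intuition: why the exponent is $n\varepsilon^3$

This section is heuristic and is not used in the proofs. Take one frequency, and let $s$ be the signal-to-noise ratio of the current iterate. Near zero, state evolution reads
$$s\mapsto\lambda^2\big(s+(\kappa/2-1)s^2+\cdots\big).$$
If $\kappa<2$, the origin attracts a neighborhood of constant size even at $\lambda=1$. If $\kappa>2$, its basin ends at $s\approx4\varepsilon/(\kappa-2)$. We then only need a starting point whose squared correlation with the truth is of order $\varepsilon$.

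Guessing $n\varepsilon$ group elements would provide one, but the spectrum offers a much cheaper guess. A fraction of order $\varepsilon$ of the signal lies on eigenvalues within $\varepsilon^2$ of the upper edge. The semicircle density vanishes like a square root, so there are only about $n\varepsilon^3$ such eigenvalues. A random vector in their eigenspace is therefore a good start with probability $e^{-O(n\varepsilon^3)}$.

AMP would need about $1/\varepsilon$ iterations to escape from such a start, which is too many for its usual analysis. We use $O(\log(1/\varepsilon))$ longer rounds. A quadratic nonlinearity produces a new vector with squared correlation $b=\kappa s^2/2$. A resolvent then amplifies $b$ to $\sqrt b$. Each round thus multiplies $s$ by $\sqrt{\kappa/2}$. To stop errors from accumulating, we also guess a bounded number of bits in each round.

## 3 Message passing over general compact groups

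### 3.1 Representation theory preliminaries

Fix a compact group $G$ and a finite set $\mathcal P$ of inequivalent nontrivial irreducible representations, keeping only one from each conjugate pair. We write $\rho\in\mathcal P$ as $d_\rho\times d_\rho$ unitary matrices over $\mathbb F_\rho=\mathbb R,\mathbb C$ or $\mathbb H$, according to its type. Put $\beta_\rho=\dim_{\mathbb R}\mathbb F_\rho$, $D_\rho=\beta_\rho d_\rho^2$ and $D=\sum_\rho D_\rho$. We drop the subscript $\rho$ when a statement applies to each frequency separately.

We use the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}A^*B$, its norm $|\cdot|$, and the operator norm $\|\cdot\|$. Constants may depend on $(G,\mathcal P)$.

Let $\phi(g)=(\sqrt{\beta_\rho d_\rho}\,\rho(g))_\rho\in\mathbb R^D$. By Schur orthogonality, $\phi$ has mean zero and identity covariance under Haar measure. Also $|\phi_\rho|^2=D_\rho$ everywhere. Set $T_{ijk}=\int\phi_i\phi_j\phi_k$.

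For weights $v\in[0,\infty)^{\mathcal P}$, write $v_i=v_\rho$ when coordinate $i$ belongs to $\rho$, and use the same convention for other quantities indexed by $\rho$. Define
$$k_\rho=\beta_\rho d_\rho\operatorname{Re}\operatorname{Tr}\rho,\qquad k_v=\sum_\rho v_\rho k_\rho,\qquad \tau_\rho(v)=\frac1{D_\rho}\int_G k_\rho k_v^2,$$
and
$$\kappa=\max_{v\ge0,\ v\ne0}\ \frac{\int_G k_v^3}{\sum_\rho D_\rho v_\rho^3}.$$

**Lemma 3.1.**

(a) $\sum_{j,k}T_{ijk}T_{ljk}v_jv_k=\tau_i(v)\delta_{il}$, and $\sum_jT_{ijj}v_j=0$.

(b) Some $v\neq0$ satisfies $\tau_\rho(v)=\kappa v_\rho^2$ on its support.

(c) If $\kappa<2$, some strictly positive $v$ satisfies $\tau_\rho(v)<2v_\rho^2$ for every $\rho$.

*Proof.* The first sum in (a) equals $\iint\phi_i(g)\phi_l(h)k_v(g^{-1}h)^2$. The function $k_v^2$ is a real class function invariant under inversion. By Schur's lemma, convolution with it acts on the coordinates of $\phi_\rho$ as a real scalar, and taking the trace identifies the scalar as $\tau_\rho$. The second sum vanishes because $\sum_jv_j\phi_j^2$ is constant.

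Part (b) is the Lagrange condition at a maximizer.

For (c), maximize $\int k_v^3+a(\sum D_\rho v_\rho)^3$ subject to $\sum D_\rho v_\rho^3=1$. For small $a>0$ the maximum $\kappa_a$ is below $2$. The maximizer is strictly positive, since raising a zero coordinate to $t$ gains order $t$ while renormalizing costs $O(t^3)$. The Lagrange condition gives $\tau_\rho\le\kappa_av_\rho^2$. ∎

### 3.2 Gaussian observation model

Draw $g_1,\dots,g_n$ independently from Haar measure. For each frequency let $N=nd$, and let $V\in\mathbb F^{N\times d}$ stack the matrices $\rho(g_u)/\sqrt n$, so that $V^*V=I$. We observe
$$Y_\rho=\lambda_\rho V_\rho V_\rho^*+W_\rho .$$
The $W_\rho$ are independent GOE, GUE or GSE matrices, with $\mathbb E|W_{ij}|^2=1/N$ off the diagonal and variance $2/(\beta N)$ on it. The $\lambda_\rho$ are known. This is the model of [PWBM].

An *estimate* is a tuple of matrices $\hat V_\rho\in\mathbb F^{N\times d}$ with $\|\hat V_\rho\|\le1$. Its correlation with the truth is
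$$\operatorname{corr}=\max_\rho|V_\rho^*\hat V_\rho|.$$

A *$q$-step algorithm* sees the data only through $q$ products $Y_\rho w$. It chooses $\rho$ and $w\in\mathbb F^N$ adaptively, with unlimited computation and randomness. For example, $t$ iterations of AMP on the matrices $Y_\rho$ form an $O(t)$-step algorithm.

A *block* is a matrix in $\mathbb F^{N\times d}$. A matrix with $N$ rows is *noise* if its real coordinates are independent $\mathcal N(0,1/(\beta N))$ variables. For a tuple of blocks $y$, let $y[u]\in\mathbb R^D$ collect their $u$th $d\times d$ submatrices, each multiplied by $\sqrt{\beta N}$. Thus $V[u]=\phi(g_u)$, which we call $x_u$, and noise blocks give standard Gaussian vectors.

### 3.3 Main results

**Theorem 3.2 (lower bound).** There are $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$, and suppose $\lambda_\rho\le1-\varepsilon$ for all $\rho$. Every $q$-step algorithm with $q\le cn\varepsilon^2/\log(1/\varepsilon)$ satisfies
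$$\Pr(\operatorname{corr}^2>\varepsilon)\le Cn\,e^{-cn\varepsilon^3}.$$

**Theorem 3.3 (algorithm).** Suppose $\kappa>2$. There are $c,C,\varepsilon_0>0$ with the following property. Let $(\log n/n)^{1/3}\le\varepsilon\le\varepsilon_0$, and suppose $\lambda_\rho\ge1-\varepsilon$ for all $\rho$.

(a) There is a polynomial-time $q$-step algorithm with $q\le C\varepsilon^{-1}\log(1/\varepsilon)$ such that, with probability $1-o(1)$ over the instance, it attains $\operatorname{corr}\ge c$ with probability at least $e^{-Cn\varepsilon^3}$ over its own randomness.

(b) There is an algorithm with running time $e^{Cn\varepsilon^3}$ that attains $\operatorname{corr}\ge c$ with probability $1-o(1)$.

Running times count operations on real numbers, including Gaussian sampling.

**Theorem 3.4 (the constant 2 is sharp).** Suppose $\kappa<2$ and $\lambda_\rho\le1$ for all $\rho$. For each $c_0>0$ there is $c>0$ such that, for large $n$, every $cn$-step algorithm satisfies $\Pr(\operatorname{corr}>c_0)\le e^{-cn}$.

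Suppose that $\kappa>2$, that $\varepsilon$ is small, and that $n\varepsilon^3\ge C\log^2n$. Then the ranges of $q$ in Theorems 3.2 and 3.3 overlap. For every $q$ in the overlap, the best probability of reaching a small constant correlation is
$$\exp\big(-\Theta(n\varepsilon^3)\big).$$
By a union bound, the number of separate runs required is $\exp(\Theta(n\varepsilon^3))$, even if the best run could be recognized for free.

An algorithm can lower any $\lambda_\rho$ by mixing in a Gaussian matrix of its own. We therefore take all $\lambda_\rho=\lambda=1-\varepsilon$ in proving the first two theorems, and all $\lambda_\rho=1$ in proving the third.

### 3.4 The algorithm

Assume $\kappa>2$. Take $v$ from Lemma 3.1(b) and discard the frequencies outside its support. Choose $\gamma>0$ so small that
$$\kappa':=\kappa\,(1+2\gamma)^{D/2+2}(1+\gamma)^{-D-4}>2,$$
and put $\theta=(\kappa'/2)^{1/5}>1$.

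Our nonlinearity $F:\mathbb R^D\to\mathbb R^D$ is a damped quadratic:
$$F_i(y)=c_i\,e^{-\gamma|y|^2/2}\psi_i(y),\qquad \psi_i(y)=\sum_{j,k}T_{ijk}\sqrt{v_jv_k}\,y_jy_k,\qquad c_i=\frac{(1+2\gamma)^{D/4+1}}{\sqrt{2\tau_i}}.$$

Fix a large constant $L_0$ and then a small constant $\delta$. Assume $\varepsilon\le\delta^4$. Let $s_t=\theta^t\varepsilon/\delta^2$, and let $t_*$ be the last index with $s_{t_*}\le\delta^2$. On frequency $\rho$ define
$$S_t=v_\rho s_t\ \ (t\ge0),\qquad B_t=(\theta S_t)^2\ \ (t\ge1),\qquad S_{-1}=B_0=0,$$
$$a_t=\sqrt{S_t-S_{t-1}},\qquad b_t=\sqrt{B_t-B_{t-1}}.$$
Write $R(\eta)=(2+\eta-Y)^{-1}$. Let $\mathcal N$ be a $\delta^2$-net of the ball $\|\Theta\|\le2/(\sqrt\theta-1)$ in $\mathbb F^{d\times d}$.

On each frequency we build a list of blocks $f_0,e_1,f_1,e_2,f_2,\dots$ whose columns are all orthonormal. Let $P$ be the projection onto the span of the current list. New blocks come from the following subroutine.

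> **Append$(r)$.** Draw $\Theta$ uniformly from $\mathcal N$ and set $r'=(I-P)r\Theta$. If $\|r'\|>1$, abort the run and output zero. Otherwise draw a uniformly random orthonormal $d$-frame $\omega$ orthogonal to the list and to $r$. Add the block $r'+\omega(I-r'^*r')^{1/2}$ to the list.

The following corrected blocks play the role of the Onsager term:
$$\hat f_t=f_t+a_t\Big(\tfrac12a_tf_t+\sum_{j<t}a_jf_j\Big),\qquad \hat e_t=e_t+b_t\sum_{j<t}a_jf_j.$$

> **Algorithm (one run).** Perform each step on all frequencies.
>
> - Draw a noise block $\zeta$. With $\eta_0=(L_0S_0)^2$, obtain $f_0$ from Append$\big(2\sqrt{\theta S_0}\,R(\eta_0)\zeta\big)$.
> - For $t=1,\dots,t_*$:
>   1. Set $y=S_{t-1}^{-1/2}\sum_{j<t}a_j\hat f_j$ and define $r$ by $r[u]=F(y[u])$. Obtain $e_t$ from Append$(r)$.
>   2. Set $w=B_t^{-1/2}\sum_{1\le j\le t}b_j\hat e_j$. Obtain $f_t$ from Append$\big(B_t^{1/4}R(B_t)w\big)$.
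> - Return $\hat V=S_{t_*}^{-1/2}\sum_{j\le t_*}a_jf_j$.

Each resolvent is implemented by a polynomial in $Y$, as described in Section 5.1.

## 4 Derivation of the lower bound from the posterior

We track how much of the signal lies in the span of the queries. We show that this quantity is unlikely to lie in a certain window and unlikely to jump across it.

### 4.1 A stronger oracle

We may assume that the algorithm is deterministic and that its queries on each frequency are orthonormal. At the cost of $O(1)$ extra queries, its output lies in their span. These extra queries are harmless, since Theorem 3.2 is trivial when $n\varepsilon^3$ is bounded.

We answer a query $w$ with $\lambda VV^*w+z$, where $z$ is a fresh noise vector. The true answer $Yw$ can be simulated from this one. Its component along earlier queries is known by Hermitian symmetry. Given the signal and the past, the compression of $W$ to the complement of those queries is still a Gaussian ensemble. So the two answers have the same law on the complement of all queries, including $w$. Finally, $w^*Yw$ is obtained by adding independent noise to the inner product of $w$ with our answer.

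On each frequency, draw an $N\times q$ noise matrix $\Xi$ in advance, and use its $j$th column for the $j$th query on that frequency. After $t$ queries in total, let $Q$ be the matrix of queries on that frequency, padded with zeros to $q$ columns. Set
$$A=V^*Q,\qquad Z=\lambda VA+\Xi .$$

Identify $x=(x_u)_u\in\mathbb R^{nD}$ with the tuple $(\sqrt{\beta N}\,V_\rho)_\rho$. Matrices act on it one frequency at a time, and a subscript $u$ selects the rows of vertex $u$. Define
$$p=QQ^*x,\qquad U_t=|p|^2=\sum_\rho\beta_\rho N_\rho|A_\rho|^2 .$$
Then $\operatorname{corr}^2\le U_q/n$.

Let $\sigma=c_1\varepsilon$, where $c_1$ is a small constant, and assume $q\le n\sigma^2/\log(1/\sigma)$. We will bound $\Pr(U_q>\sigma n)$. Until $c_1$ is fixed, implied constants do not depend on it.

We use a standard consequence of Hoeffding's inequality and a net argument. If $y_1,\dots,y_n\in\mathbb R^D$ are independent, centered and uniformly bounded, and $\Pi$ is a projection of rank $k$, then
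$$\Pr(|\Pi y|^2>a)\le e^{Ck-ca}.\tag{1}$$

**Lemma 4.1 (no jumps).** There is a constant $L>1$, independent of $c_1$, such that
$$\Pr(U_{t-1}\le\sigma n,\ U_t>L\sigma n)\le e^{-\sigma n}.$$

*Proof.* Let $\Pr_0$ be the law in which all answers are pure noise. Given $x$, the likelihood ratio of the first $t-1$ answers is $\ell=\exp(\lambda M-\lambda^2U_{t-1}/2)$. Under $\Pr_0$, the variable $M$ is a martingale with conditionally Gaussian increments of total variance $U_{t-1}$. Since $\exp(2\lambda M-2\lambda^2U_{t-1})$ has mean one,
$$\mathbb E_0\big[\ell^2\,\mathbf 1\{U_{t-1}\le\sigma n\}\big]\le e^{\sigma n}.$$
Under $\Pr_0$ the queries are independent of $x$. So (1) gives $\Pr_0(U_t>L\sigma n)\le e^{-3\sigma n}$ for large $L$. Apply Cauchy–Schwarz. ∎

### 4.2 A typical event

Fix $t$ and write $U=U_t$. Define
$$\mathcal E(h)=\frac{\int\phi\,e^{\langle h,\phi\rangle}}{\int e^{\langle h,\phi\rangle}},\qquad \Psi(h)=\big(|\mathcal E(h)|^2+\min(1,|h|)^4\big)^{1/2}.$$
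The map $\mathcal E$ is the AMP nonlinearity of [PWBM]. It and each of its derivatives are bounded, $\mathcal E(0)=0$, and $\nabla\mathcal E(0)=I$. Hence $\Psi$ is Lipschitz, and $\Psi(h)^2$ equals $|h|^2$ plus a cubic form plus $O(|h|^4)$.

**Lemma 4.2.** There is an event $\mathcal G$ of probability $1-O(e^{-n\sigma^3/(2L)})$ on which the following hold.

(i) $\|\Xi\|\le3$ and $|\Xi^*x|^2=O(n\sigma^2)$.

(ii) If $U\le L\sigma n$, then $\langle\Xi^*x,Q^*x\rangle\le n\sigma^2$.

(iii) Every tuple $\alpha$ of $q\times d$ matrices with $|\alpha|^2\le L\sigma n$ satisfies
$$\sum_u\Psi((\Xi\alpha)_u)^2\le|\alpha|^2+O(n\sigma^2).$$

*Proof.* The array $\Xi^*x$ consists of $O(q)$ independent standard Gaussians. So (i) follows from the usual bounds for Gaussian matrices and chi-square variables.

The inner product in (ii) is a martingale with conditionally Gaussian increments of total variance $U$. Hence (ii) fails with probability at most $\exp(-(n\sigma^2)^2/(2L\sigma n))$.

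For (iii), fix $\alpha$ and let $X=(\sum_u\Psi((\Xi\alpha)_u)^2)^{1/2}$. Each $(\Xi\alpha)_u$ is a centered Gaussian vector with mean squared norm $|\alpha|^2/n$. The cubic term of $\Psi^2$ therefore has mean zero, and
$$\mathbb EX\le|\alpha|+O(\sqrt n\,\sigma^{3/2}).$$
As a function of standard Gaussians, $X$ is $O(\sqrt\sigma)$-Lipschitz. So it exceeds its mean by $C\sqrt n\,\sigma^{3/2}$ with probability at most $e^{-cC^2n\sigma^2}$.

A net of mesh $\sqrt n\,\sigma^{3/2}$ for $\alpha$ has size $(O(1)/\sigma)^{O(q)}=e^{O(n\sigma^2)}$. Take a union bound with $C$ large. On (i), $X$ is $O(1)$-Lipschitz in $\alpha$, so the bound extends to all $\alpha$. Squaring gives (iii). ∎

### 4.3 Drift under resampling

Resample $x_u$ from its conditional law given the first $t$ answers and the other vertices, keeping $Q$ fixed. Let $U^{(u)}$ be the new value of $U$, and let $m_u$ be the conditional mean of the new sample. If $\Delta_u$ is the change in $x_u$, then
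$$U^{(u)}-U=2\langle p_u,\Delta_u\rangle+O(|Q_u|^2).$$
Let $\mathcal D$ be the sum over $u$ of the expected changes in $U$, given $x$ and the answers. Since $|Q_u|=O(1)$ and $\sum_u|Q_u|^2\le q$, we have
$$\mathcal D=2\langle p,m\rangle-2U+O(q),\qquad \sum_u(U^{(u)}-U)^2\le C_2(U+q).\tag{2}$$
In particular, $\mathcal D=O(n)$ always.

**Lemma 4.3.** If $c_1$ is small enough, then $\mathcal D\le-\varepsilon U/2$ on $\mathcal G\cap\{\sigma n/2\le U\le L\sigma n\}$.

*Proof.* Relative to the prior, the posterior has density proportional to $e^{\langle x,Jx\rangle}$, where
$$J=\lambda ZQ^*-\tfrac12\lambda^2QQ^*.$$
Substitute $Z=\lambda VA+\Xi$. The gradient of the exponent at the true signal is then
$$\lambda ZQ^*x+\lambda QZ^*x-\lambda^2p=h+h',$$
where
$$h=\lambda\Xi Q^*x,\qquad h'=\lambda^2xAA^*+\lambda Q\Xi^*x .$$
We have $|A|^2=O(\sigma)$ and $\langle p,xAA^*\rangle=\sum_\rho\beta N|AA^*|^2$. Parts (i) and (ii) of Lemma 4.2 give
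$$|h'|^2=O(n\sigma^2),\qquad\langle p,h'\rangle\le O(n\sigma^2).\tag{3}$$

The conditional law of $x_u$ is the prior tilted by this gradient and by a quadratic term of size $O(\|J_{uu}\|)$. Therefore
$$m_u=\mathcal E(h_u+h_u')+O(\min(1,\|J_{uu}\|)),\qquad \sum_u\|J_{uu}\|\le|Z||Q|+|Q|^2=O(q).$$

Write $m_u=h'_u+\mathcal E(h_u)+e_u$. Since $\|\nabla\mathcal E(y)-I\|=O(\min(1,|y|))$,
$$|e_u|=O\Big(|h_u'|\min(1,|h_u|+|h_u'|)+\min(1,\|J_{uu}\|)\Big).$$
Also $|\mathcal E(h_u)|=O(\min(1,|h_u|))$. Expanding the square and applying the arithmetic–geometric mean inequality gives
$$|\mathcal E(h_u)+e_u|^2\le\Psi(h_u)^2+O(|h_u'|^2+\|J_{uu}\|).$$

Now use (3), and Lemma 4.2(iii) with $\alpha=\lambda Q^*x$:
$$2\langle p,m\rangle\le2\langle p,h'\rangle+|p|^2+\sum_u|\mathcal E(h_u)+e_u|^2\le(1+\lambda^2)U+O(n\sigma^2).$$
By (2), $\mathcal D\le-\varepsilon U+O(n\sigma^2)$. In the stated window, $n\sigma^2\le2c_1\varepsilon U$. ∎

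### 4.4 Proof of Theorem 3.2

Let $\vartheta=\sigma^2/(4L^2)$ and $\Phi(a)=e^{\vartheta(a-\sigma n)}\mathbf 1\{a\le L\sigma n\}$. For all $a,b$,
$$(a-b)(\Phi(a)-\Phi(b))\le\tfrac\vartheta2(a-b)^2(\Phi(a)+\Phi(b)).$$
Below the cutoff this follows from convexity of the exponential. If either point is above the cutoff, the left side is nonpositive.

Each pair $(U,U^{(u)})$ is exchangeable. Hence, by (2),
$$-\mathbb E[\Phi(U)\mathcal D]=\tfrac12\sum_u\mathbb E\big[(U^{(u)}-U)(\Phi(U^{(u)})-\Phi(U))\big]\le C_2\vartheta\,\mathbb E[\Phi(U)(U+q)].$$

The quantity $-\mathcal D-C_2\vartheta(U+q)$ is always at least $-O(n)$. For small $c_1$, it is at least $\varepsilon U/4$ on the event of Lemma 4.3. It follows that
$$\frac{\varepsilon\sigma n}4\Pr(\mathcal G,\ \sigma n\le U\le L\sigma n)\le O(n)\Big(e^{-\vartheta\sigma n/2}+e^{n\sigma^3/(4L)}\Pr(\mathcal G^c)\Big).$$
Fix $c_1$. For every $t$ we obtain
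$$\Pr(\sigma n\le U_t\le L\sigma n)=O(\varepsilon^{-2})\,e^{-cn\varepsilon^3}.$$

The first time $U_t$ exceeds $\sigma n$, it either lands in this window or jumps over it. Sum the last bound and Lemma 4.1 over $t\le q\le n\varepsilon^2$. ∎

## 5 State evolution near the threshold

We first analyze a *guided run*. It uses knowledge of $V$ to choose each $\Theta$, and it adds $\eta_0^{3/2}R(\eta_0)V$ to the initial noise block $\zeta$. We show that the guided run maintains the invariant
$$\|V^*f_t-a_tI\|\le\delta a_t,\qquad\|V^*e_t-b_tI\|\le\delta b_t.\tag{4}$$
We then bound the probability that an ordinary run imitates it.

In Sections 5.1–5.4, implied constants do not depend on $\delta$, and matrix errors are in operator norm. We repeatedly use $\sqrt{s_t}\le\delta$.

### 5.1 The resolvent

**Lemma 5.1.** Let $\varepsilon/\delta\le\sqrt\eta\le\delta$ and $n_\eta=n\eta^{3/2}$. With probability $1-O(\delta^{-1}n_\eta^{-1/2})$, the matrix $R=R(\eta)$ satisfies $0\prec R\preceq O(1/\eta)I$ and
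$$\frac{\operatorname{Tr}R^2}N=\frac{1+O(\delta)}{2\sqrt\eta},\qquad V^*RV=\frac{I+O(\delta)}{\sqrt\eta},\qquad V^*R^2V=\frac{I+O(\delta)}{2\eta^{3/2}}.$$

The proof is in Appendix A. For small $\delta$, the lemma applies to $\eta_0$ and to each $B_t$ with $1\le t\le t_*$.

With probability $1-o(1)$ we also have $Y\succeq-3I$. The spectrum of $2+\eta-Y$ then lies in $[c\eta,6]$. Chebyshev approximation gives a polynomial in $Y$ of degree $O(\eta^{-1/2}\log(1/(\delta\eta)))$ that is within $\delta$ of $R$. The algorithm uses this polynomial, and the difference is absorbed in the errors below. For fixed $\delta$, the degrees sum to $O(\varepsilon^{-1}\log(1/\varepsilon))$.

### 5.2 Restoring the invariant

Let $(\ell,\ell')=(S_{t-1},S_t)$ when appending $f_t$, and $(\ell,\ell')=(B_{t-1},B_t)$ when appending $e_t$. Call the input $r$ *good* if, for all unit $c\in\mathbb F^d$,
$$\|r\|\le1+O(\delta),\qquad V^*r=\sqrt{\theta\ell'}\,(I+O(\delta)),\qquad|V^*Prc|\le\sqrt\ell\,|Prc|+O(\delta\sqrt{\ell'}).\tag{5}$$

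**Lemma 5.2.** If $r$ is good, there is $\Theta\in\mathcal N$ for which the new block satisfies (4), except with probability $O(1/(\delta^2ns_t^2))$ over $\omega$.

*Proof.* Put $\Delta=\sqrt{\ell'-\ell}$ and $J=V^*(I-P)r$. For unit $c$, Cauchy–Schwarz gives
$$\sqrt\ell\,|Prc|+\Delta|(I-P)rc|\le\sqrt{\ell'}\,|rc|.$$
Together with (5), this yields, for small $\delta$,
$$|Jc|\ge\Delta|(I-P)rc|+\tfrac12(\sqrt\theta-1)\sqrt{\ell'}.$$
So $J$ is invertible, and $\Theta_0=\Delta J^{-1}$ satisfies $\|\Theta_0\|\le2/(\sqrt\theta-1)$ and $\|(I-P)r\Theta_0\|\le1$. Also $\|J\|=O(\Delta)$, because $\ell\le\ell'/\theta$.

Choose $\Theta\in\mathcal N$ within $\delta^2$ of $(1-\delta/2)\Theta_0$. Then $\|r'\|\le1$ and $\|V^*r'-\Delta I\|\le3\delta\Delta/4$. Finally, $\mathbb E|V^*\omega|^2=O(1/n)$ and $\Delta\ge cs_t$. Markov's inequality gives $\|V^*\omega\|\le\delta\Delta/4$ with the stated probability. ∎

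The conclusion has error $\delta$ whatever the implied constants in (5). This is why errors do not accumulate.

### 5.3 Gaussian structure of the iterates

Write $Y=\Omega\Lambda\Omega^*$, with $\Omega$ uniform among the diagonalizing unitaries, and put $\xi=\Omega^*V$. Given $V$, the law of $Y$ is invariant under conjugation by unitaries that fix $V$. So, given $(V,\Lambda,\xi)$, the matrix $\Omega$ is uniform subject to $\Omega\xi=V$, independently across frequencies.

We reveal the blocks of the list one at a time, in both coordinate systems. The block $e_t$ is determined by the past and independent randomness. The same holds for $\Omega^*f_t$, because step 2 and the choice of $\Theta$ can be carried out using $\Lambda$, $\xi$ and the earlier blocks in eigenvector coordinates. It also holds for $\Omega^*f_0$, because noise is rotation invariant. Hence $\Omega$ always remains uniform subject to the pairs revealed so far.

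**Lemma 5.3.** There are independent noise blocks $z_t,z'_t$, independent of $(V,\Lambda,\xi)$, with the following property. Outside an event of probability $O((t+1)/(\delta^2ns_t^3))$, if (4) holds up to and including the block in question, then
$$\hat f_t=VV^*f_t+z_t+O(\delta s_t),\qquad\Omega^*\hat e_t=\xi V^*e_t+z_t'+O(\delta s_t^{3/2}).$$

*Proof.* Write $s=s_t$ and $\alpha=V^*f_t$. Let $P$ be the projection just before $f_t$ is added, and put $\Gamma=I-V^*PV=I+O(s)$. Conditional uniformity of $\Omega$ gives
$$f_t=(I-P)V\Gamma^{-1}\alpha+H(I-\alpha^*\Gamma^{-1}\alpha)^{1/2},\tag{6}$$
where $H$ is a uniformly random frame orthogonal to $V$ and the earlier blocks.

We can realize $H$ as the polar factor of the projection of a fresh noise block $z_t$. The projection removes $O(t+1)$ dimensions, so $\mathbb E|H-z_t|^2=O((t+1)/n)$. Thus $|H-z_t|\le\delta s^{3/2}$ with the stated probability.

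By (4),
$$PV=\sum_{j<t}a_jf_j+O(\delta\sqrt s),\qquad\alpha=a_tI+O(\delta\sqrt s).$$
Also $H=f_t+O(\sqrt s)$. Expanding (6) gives
$$f_t=V\alpha+H-a_t\sum_{j<t}a_jf_j-\tfrac12a_t^2f_t+O(\delta s),$$
which is the first claim.

For the second, use the analogue of (6) for $\Omega^*e_t$. Now $\alpha=V^*e_t=b_tI+O(\delta s)$ has size $O(s)$. So
$$\Omega^*e_t=\xi\alpha-\Omega^*PV\alpha+H+O(s^2)=\xi\alpha+H-b_t\sum_{j<t}a_j\Omega^*f_j+O(\delta s^{3/2}).$$
Couple this $H$ to a fresh block $z'_t$ as before. If (4) ever fails, we draw the remaining noise blocks independently. ∎

The errors in Lemma 5.3 form geometric series in $t$. Hence in round $t$, with $s=s_t$,
$$y=V\sqrt{S_{t-1}}\,(I+O(\delta))+z+O(\delta s),\tag{7}$$
$$\Omega^*w=\xi\sqrt{B_t}\,(I+O(\delta))+z'+O(\delta s^{3/2}).\tag{8}$$
Here $z$ and $z'$ are combinations of the $z_j$ and $z'_j$ with deterministic coefficients whose squares sum to one. So they are noise blocks independent of $(V,\Lambda,\xi)$.

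### 5.4 Every input is good

**The nonlinear step.** By Lemma 3.1(a), the quadratic forms $\psi_i$ are traceless. Gaussian integration with $X\sim\mathcal N(0,I_D)$ then gives
$$\mathbb EF(X)F(X)^\top=I,\qquad \mathbb EF_i(X+m)=c_i(1+\gamma)^{-D/2-2}e^{-\gamma|m|^2/(2+2\gamma)}\psi_i(m).\tag{9}$$

The function $F$ is even and has bounded derivatives. Dropping the last error in (7) therefore changes $r$ by $O(\delta s)$. What remains of $y[u]$ is $X_u+m_u$, where $X_u=z[u]$. The vector $m_u$ is the image of $x_u$ under a linear map that does not depend on $u$ and is within $O(\delta\sqrt s)$ of $\operatorname{diag}(\sqrt{s_{t-1}v_i})$. Taylor's theorem gives
$$F(X_u+m_u)=F(X_u)+\nabla F(X_u)m_u+\tfrac12\nabla^2F(X_u)[m_u,m_u]+O(s^{3/2}).$$

Consider the averages over $u$ of the following tensors, with $F$ and its derivatives evaluated at $X_u$:
$$F\otimes F,\qquad x_u^{\otimes3}\otimes\nabla^2F,$$
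$$x_u\otimes F,\qquad x_u^{\otimes2}\otimes\nabla F,\qquad z_j[u]\otimes F,\qquad z_j[u]\otimes x_u\otimes\nabla F\qquad(j<t).$$
By Chebyshev's inequality, all are within $\delta s$ of their means, except with probability $O(t/(\delta^2ns^2))$. Those in the second line have mean zero, because $F$ is even and $\mathbb Ex_u=0$. Using (9) and Lemma 3.1 for the first line, we obtain
$$r^*r=I+O(\delta),\qquad V^*r=\sqrt{\kappa'/2}\;S_{t-1}I+O(\delta s),\qquad z_j^*r=O(s).$$
Since $(\kappa'/2)S_{t-1}^2=\theta B_t$, the first two conditions in (5) hold.

Lemma 5.3 now gives $f_j^*r=O(s)$ for $j<t$. So the blocks $f_j$ contribute $\sum_jO(a_js)=O(s^{3/2})$ to $V^*Pr$. By (4), the blocks $e_j$ contribute at most $(1+\delta)\sqrt{B_{t-1}}\,|Prc|$ to $|V^*Prc|$. This is the third condition.

**The linear step.** Take $\eta=B_t$, which is of order $s^2$, and write $\tilde R=\Omega^*R\Omega=(2+\eta-\Lambda)^{-1}$. The event of Lemma 5.1 depends only on $(\Lambda,\xi)$. On it, the entries of
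$$\xi^*\tilde Rz',\qquad\eta\,\xi^*\tilde R^2z',\qquad\sqrt\eta\,\Big(z'^*\tilde R^2z'-\frac{\operatorname{Tr}R^2}NI\Big)\tag{10}$$
have conditional mean zero and variance $O(1/n_\eta)$. So they are $O(\delta)$, except with probability $O(1/(\delta^2n_\eta))$.

The last error in (8) contributes $O(\delta\eta^{-1/4})$ to $Rw$, since $\|R\|=O(1/\eta)$. It contributes $O(\delta)$ to $V^*Rw$, since $\|RV\|=O(\eta^{-3/4})$. Hence
$$V^*Rw=I+O(\delta),\qquad w^*R^2w=\Big(\frac{\eta}{2\eta^{3/2}}+\frac1{2\sqrt\eta}\Big)(I+O(\delta))=\frac{I+O(\delta)}{\sqrt\eta}.$$
Since $\eta^{1/4}=\sqrt{\theta S_t}$, the input $r=\eta^{1/4}Rw$ satisfies the first two conditions in (5). The third follows from $\|V^*P\|^2\le(1+\delta)^2(S_{t-1}+B_t)$.

**The initial step.** Here $\eta=\eta_0$, $P=0$, and $\zeta$ is noise plus $\eta^{3/2}RV$. Lemma 5.1 and the bounds on (10) give
$$V^*R\zeta=\tfrac12I+O(\delta),\qquad\|R\zeta\|=O(\eta^{-1/4}).$$
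The input therefore has the required overlap with $V$. Its norm is $O(L_0^{-1/2})$, which is at most $1$ for large $L_0$.

### 5.5 Proof of Theorem 3.3

Fix $\delta$ small enough for the estimates above. Since $s_t$ grows geometrically, the failure probabilities sum to $O((n\varepsilon^3)^{-1/2})+o(1)=o(1)$. So with probability $1-o(1)$ the guided run maintains (4). Its output then has orthonormal columns, and on every retained frequency
$$\|V^*\hat V-\sqrt{S_{t_*}}\,I\|\le\delta\sqrt{S_{t_*}},\qquad S_{t_*}\ge v_\rho\delta^2/\theta .$$

*Part (a).* Condition on an instance for which Lemma 5.1 holds at $\eta_0$. Under the guided law, the log-likelihood ratio of $\zeta$ against pure noise is Gaussian with mean $\mu$ and variance $2\mu$, where
$$\mu=\tfrac12\sum_\rho\beta N\eta_0^3\,|R(\eta_0)V|^2=\Theta(n\varepsilon^3).$$
It is therefore at most $2\mu$ with probability $1-o(1)$. By Markov's inequality, outside a set of instances of probability $o(1)$, the guided run succeeds and obeys this bound with conditional probability at least $1/2$.

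An ordinary run makes $O(\log n)$ draws from sets of bounded size. They all agree with the guided choices with probability $n^{-O(1)}$. So it succeeds with probability at least $n^{-O(1)}e^{-2\mu}$. This proves (a), because $n\varepsilon^3\ge\log n$.

*Part (b).* On each frequency draw an independent copy $W'$ of $W$, and set
$$Y'=\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,W',\qquad Y''=\sqrt\varepsilon\,Y-\sqrt{1-\varepsilon}\,W'.$$
These matrices have independent noise. Their signal strengths are $(1-\varepsilon)^{3/2}\ge1-2\varepsilon$ and $\sqrt\varepsilon(1-\varepsilon)$. By (a), with probability $1-o(1)$ at least one of $e^{O(n\varepsilon^3)}$ runs on $Y'$ succeeds.

Fix a retained frequency and return the candidate that maximizes $\langle\hat V,Y''\hat V\rangle$ on it. This score equals $\sqrt\varepsilon(1-\varepsilon)|V^*\hat V|^2$ plus a centered Gaussian of variance $O(1/n)$. With probability $1-o(1)$, all these Gaussians are $O(\varepsilon^{3/2})$. So the chosen candidate has $|V^*\hat V|^2$ within $O(\varepsilon)$ of the best. Decreasing $\varepsilon_0$ completes the proof. ∎

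## 6 Statistical-to-computational gaps

### 6.1 Proof of Theorem 3.4

The argument is a version, with exponential tails, of the usual comparison with state evolution [CMW, MWu].

Take $v$ from Lemma 3.1(c). Consider the observations $y_u=\sqrt{sv}\,x_u+X_u$, where the $X_u$ are standard Gaussian and $v$ acts coordinatewise. Because each $|\phi_\rho|$ is constant, the posterior mean of $x_u$ is
$$m_u=\mathcal E(sv\,x_u+\sqrt{sv}\,X_u).$$
Let $\bar m$ be the tuple of blocks with $\bar m[u]=m_u$. By Schur's lemma, as in [PWBM, Section 6.3],
$$\mathbb E\,\bar m_\rho^*\bar m_\rho=a_\rho I,\qquad a_\rho=\mathbb E\langle x_{u,\rho},m_{u,\rho}\rangle/D_\rho .$$

The Taylor coefficients of $\mathcal E$ are the cumulants of $\phi$. The fourth cumulants satisfy $\sum_k\operatorname{cum}_{iikk}v_k=-2v_i$, again because $\sum_kv_k\phi_k^2$ is constant. Expanding $\mathcal E$ to fourth order and using Lemma 3.1(a) gives
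$$a_\rho=sv_\rho+s^2\big(\tfrac12\tau_\rho(v)-v_\rho^2\big)+O(s^{5/2}).$$
Fix $s$ so small that $a_\rho<sv_\rho$ and $d_\rho sv_\rho\le c_0^2$ for all $\rho$. Then fix $\eta>0$ with $\sqrt{a_\rho+\eta}+\eta<\sqrt{sv_\rho}$ for all $\rho$.

Use the oracle of Section 4.1. If $\operatorname{corr}>c_0$, there is a first time $t$ at which $A$ leaves the set
$$\mathcal A=\{A:\ \|A_\rho\|^2\le sv_\rho\text{ for all }\rho\}.$$
At time $t-1$, the tuple $A$ is within Frobenius distance $\delta$ of some $\hat A$ in a net of $\mathcal A$ of size $(C/\delta)^{Dq}$.

Fix $t$ and $\hat A$. Let $\widehat{\Pr}$ be the law in which the answers are the successive columns of $V\hat A+\Xi$. The likelihood ratio argument of Lemma 4.1 applies, with total variance $O(n\delta^2)$. It bounds the probability of the event just described by
$$e^{O(n\delta^2)}\,\widehat{\Pr}(A\notin\mathcal A\text{ at time }t)^{1/2}.$$

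Each $\hat A_\rho/\sqrt{sv_\rho}$ is a contraction. So under $\widehat{\Pr}$ the answers can be generated from $(y_u)$ by right multiplication and addition of independent noise. Given $(y_u)$, the queries are then independent of $x$.

Hoeffding's inequality gives $\|\bar m_\rho\|^2\le a_\rho+\eta$. Inequality (1), applied conditionally, gives $|Q^*(V-\bar m)|\le\eta$. Both hold except with probability $e^{O(q)-c\eta^2n}$, and together they imply $A\in\mathcal A$. Choose $\delta$ small compared with $\eta$, then choose $q/n$ small, and sum over $t$ and $\hat A$. ∎

### 6.2 Examples

The invariant $\kappa$ is easy to bound from characters, and it cannot decrease when frequencies are added.

For $U(1)$ with the first $K$ frequencies, take $v\equiv1$. Then $\int k_v^3$ counts the triples of nonzero integers in $[-K,K]$ that sum to zero, and there are $3K(K-1)$ of them. The same count is a lower bound for $\mathbb Z/L$ when $L>2K$.

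For a finite group with all frequencies, $v\equiv1$ gives $k_v=|G|\,\mathbf 1_{\{g=1\}}-1$. For a single real frequency with character $\chi$, we have $\kappa=d\int\chi^3$. These observations and direct maximization give the following values.

| Model | $\kappa$ |
|---|---|
| $\mathbb Z/2$, or $U(1)$ with one frequency | $0$ |
| $U(1)$ with two frequencies | $2^{2/3}$ |
| $\mathbb Z/4$ with both frequencies | $2$ |
| $U(1)$, or $\mathbb Z/L$ with $L>2K$, with $K$ frequencies | $\ge3(K-1)/2$ |
| A finite group of order $L$ with all frequencies | $\ge L-2$ |
| $A_4$ with its three-dimensional representation | $6$ |
| $SO(3)$ with one frequency | $3$ |

Theorem 3.3 therefore covers every model for which [PWBM, Section 8] reports a gap. In each of them, recovery at $\lambda=1$ takes polynomial time. This does not conflict with lower bounds against polynomials of degree $o(n^{1/3})$, such as [KBK], because our resolvents then require larger degree.

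The last row corrects a numerical prediction. According to [PWBM], $SO(3)$ has a gap only when at least two frequencies are observed. Theorem 3.3(b) with $\varepsilon=\varepsilon_0$ shows that one frequency already allows recovery at a fixed $\lambda<1$.

We leave open the case $\kappa=2$ and the constant in front of $n\varepsilon^3$. We also do not know whether time $e^{O(n\varepsilon^3)}$ suffices to reach the full correlation of the nontrivial state evolution fixed point.

## Appendix A. Proof of Lemma 5.1

We may assume $\delta^2n_\eta\ge1$, since otherwise the claim is trivial. Let $\nu(t)$ count the eigenvalues of $W$ above $t$. Let $\mu(t)=O((2-t)_+^{3/2})$ be the semicircle mass above $t$. We use three published facts.

1. For all three ensembles and $0<\eta\le1$, we have $\Pr(\lambda_{\max}(W)>2+\eta/2)\le Ce^{-cN\eta^{3/2}}$ [LR].
2. For the GUE, $\nu(t)$ is distributed as a sum of independent Bernoulli variables, and $|\mathbb E\nu(t)-N\mu(t)|\le C$ uniformly in $t$ ([GT]; see [Dal, Section 1.1]).
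3. Normalize off-diagonal entries to have variance one. The even-indexed points in the union of independent $\mathrm{GOE}_N$ and $\mathrm{GOE}_{N+1}$ spectra have the law of a $\mathrm{GUE}_N$ spectrum. The even-indexed eigenvalues of $\mathrm{GOE}_{2N+1}$, divided by $\sqrt2$, have the law of a $\mathrm{GSE}_N$ spectrum [FR].

These imply, for all three ensembles,
$$\mathbb E(\nu(t)-N\mu(t))^2=O(1+N\mu(t)).\tag{11}$$
For the GUE this is immediate from fact 2. For the GOE, the two counts in fact 3 are independent and sum to twice a GUE count, up to $O(1)$. Their means differ by at most one, by Cauchy interlacing. The GSE case then follows from fact 3, since the rescaling changes $N\mu(t)$ by $O(1)$.

Let $R_0=(2+\eta-W)^{-1}$, and work on the event $\lambda_{\max}(W)\le2+\eta/2$. For $j=1,2$, let $m_j$ be the integral of $(2+\eta-t)^{-j}$ against the semicircle law. Then
$$m_1=1-\sqrt\eta+O(\eta),\qquad m_2=\frac1{2\sqrt\eta}+O(1).$$
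Integration by parts gives
$$\Big|\frac{\operatorname{Tr}R_0^j}N-m_j\Big|\le\frac jN\int_{-\infty}^{2+\eta/2}\frac{|\nu(t)-N\mu(t)|}{(2+\eta-t)^{j+1}}\,dt .$$
By (11), the right side has expectation $O(\eta^{3/2-j}n_\eta^{-1/2})$. By Markov's inequality, it is at most $\delta\eta^{3/2-j}$ with the required probability.

The matrix $W$ is unitarily invariant and independent of $V$. Given its eigenvalues, $V^*R_0^jV$ therefore has mean $(\operatorname{Tr}R_0^j/N)I$. Its entries have variance $O(\operatorname{Tr}R_0^{2j}/N^2)=O(\eta^{3-2j}/n_\eta)$. Chebyshev's inequality gives
$$V^*R_0V=(1-\sqrt\eta)I+O(\delta\sqrt\eta),\qquad V^*R_0^2V=\frac{I+O(\delta)}{2\sqrt\eta}.$$

Since $1-\lambda=\varepsilon\le\delta\sqrt\eta$, the matrix $M=I-\lambda V^*R_0V$ equals $\sqrt\eta\,(I+O(\delta))$. The Woodbury identity gives
$$R=R_0+\lambda R_0VM^{-1}V^*R_0,\qquad RV=R_0VM^{-1}.$$
The first formula shows that $0\prec R\preceq O(1/\eta)I$. The second gives the estimates for $V^*RV$ and $V^*R^2V$.

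Finally, $R^2-R_0^2$ has rank at most $2d$ and norm $O(\eta^{-2})$. Its normalized trace is therefore $O(\eta^{-1/2}/n_\eta)=O(\delta/\sqrt\eta)$. ∎
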